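# Optimal Approximation of Congestion-aware Routing for Autonomous Mobility-on-Demand via Convexification and Rebalancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the vehicles of an Autonomous Mobility-on-Demand (AMoD) system can be routed and rebalanced in polynomial time when travel times depend on traffic. The problem is convex if empty and occupied vehicles are charged alike. It becomes nonconvex as soon as passenger time is worth more than empty driving time. For every link cost satisfying a few regularity conditions, we identify the best approximation ratio achievable unless P = NP. On general networks it is the largest ratio between the link cost and its convex envelope. On networks of two-way streets it is a different constant, given by a min–max formula, which can be arbitrarily smaller. One algorithm, consisting of two convex programs, attains both. We also settle the commonly used objective of passenger travel time. With the standard volume-delay function it admits no polynomial approximation factor on general networks, whereas its threshold on two-way networks is exactly $\max_{0\le b\le1}(1+b)/(1+b^5)\approx1.4847$.

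## I. Introduction

A fleet of self-driving taxis creates two kinds of traffic. Occupied vehicles carry customers between prescribed locations, and empty vehicles *rebalance* the fleet by moving to where customers depart. Both slow down the roads they use, so an AMoD operator has to plan them together.

Solovey, Salazar and Pavone [1] showed how to do this at the scale of a city. They reduced AMoD to the convex Traffic Assignment Problem (TAP) and applied the Frank-Wolfe algorithm. Their reduction uses the fact that their objective charges a minute of empty driving exactly as much as a minute with a passenger on board. Operators usually care more about the latter. The objective then rewards keeping the two kinds of traffic on separate roads, and convexity is lost. Work on such objectives uses convex surrogates, or routes the customers first and rebalances afterwards, and evaluates the outcome experimentally [2, 3].

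This leaves a basic question. How close to the optimum can a reduction to convex traffic assignment come, and can any other efficient method do better?

*Statement of contributions:* We answer this question with matching upper and lower bounds.

1. For every admissible link cost $f$ (Definition 3), the approximation threshold of AMoD is $\Gamma=\sup f/\check f$, where $\check f$ is the convex envelope of $f$. Thus, unless P = NP, an approximation scheme exists exactly when $f$ is convex. The same holds for multiclass TAP, even on two-way networks.
2. On two-way networks, the threshold of AMoD is a constant $\Gamma_{\leftrightarrow}\le\Gamma$, defined in (3). The improvement comes from rescaling the net circulation of the fleet, an operation with no counterpart in TAP.
3. Suppose that travel times follow the standard Bureau of Public Roads (BPR) function and that empty driving is discounted by a factor $\rho\in(0,1)$. Then the optimal convexification counts an empty vehicle as $\rho^{1/5}$ of an occupied one in the congestion term. We compute $\Gamma$ in closed form. It diverges as $\rho\to0$, while $1<\Gamma_\leftrightarrow<1.54$ for all $\rho$.
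4. For the passenger-time objective of [3], no polynomial factor is achievable on general networks unless P = NP. On two-way networks, routing first and rebalancing afterwards achieves the optimal factor, approximately $1.4847$.

To our knowledge, these are the first tight approximability results for nonconvex AMoD routing. Most of the work lies in the lower bounds.

*Organization:* Section II reviews earlier work and Section III defines the problems. Section IV gives the algorithm. Section V contains the hardness construction and the main theorem. Section VI treats the BPR function, and Section VII lists open questions.

## II. Related Work

Rossi et al. [4] model congestion by hard capacities. They prove that in capacity-symmetric networks every feasible customer flow can be rebalanced within the capacities. Our results for two-way networks quantify what remains of this decoupling when delays grow gradually. Salazar et al. [2] and Wollenstein-Betech et al. [3] approximate the BPR function by piecewise-affine functions and relax the nonconvex objective to a quadratic program. The method of [1] keeps the exact BPR function, but requires the convex objective.

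Multiclass traffic assignment goes back to Dafermos [5]. Nonconvex instances arise when human-driven and autonomous vehicles share roads. Known results there include bounds on the price of anarchy [6] and the structure of optima on parallel roads [7]. Replacing separable costs by their convex envelopes is classical [8], and appears in recent work on multicommodity flows [9]. We claim no novelty for that relaxation or for its immediate guarantee $\Gamma$.

The closest tight result concerns *indivisible* users with *convex* total costs. Makarychev and Sviridenko [10] gave a rounding algorithm for that setting, and Paccagnan and Gairing [11] determined the exact threshold for congestion games with arbitrary strategy sets. There the difficulty is integrality, and the fractional problem is easy. Our flows are fractional, may use every path of the network, and include empty vehicles without assigned destinations.

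Our reduction borrows two ideas. Hashing the labels of a label-cover instance is a form of Feige's partition systems [12]. Using random high-girth constructions to keep traffic on intended paths follows Andrews [13] and Andrews and Zhang [14]. To obtain exact constants, we combine these with a second-moment estimate of all link loads and with a ring structure that controls the empty vehicles.

## III. Preliminaries

A road network is a directed graph $G=(V,E)$, with parallel links allowed. Each link $e$ has a rational capacity $\kappa_e>0$ and a rational free-flow time $\phi_e>0$. The network is *two-way* if its links are paired into *streets*, each consisting of two opposite links with the same $\kappa$ and $\phi$. We call one link of each street *forward* and the other *backward*.

Customers belong to a fixed number $k$ of classes. For $u\in\mathbb R_+^k$, let $|u|$ be the sum of its coordinates. For real $n$, let $n_+=\max(n,0)$ and $n_-=\max(-n,0)$.

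### A. Traffic Assignment

A *request* has an origin, a different destination, a class, and a positive rational rate. A *routing* assigns to each request a nonnegative flow of that rate from its origin to its destination. Let $u_e\in\mathbb R_+^k$ list the total flow of each class on $e$.

**Definition 1.** For $f:\mathbb R_+^k\to\mathbb R_+$, the problem TAP($f$) asks for a routing that minimizes $\sum_e\phi_e\kappa_e f(u_e/\kappa_e)$.

### B. Autonomous Mobility-on-Demand

A vector $r\in\mathbb R_+^E$ *rebalances* a routing if the vehicle flow $(|u_e|+r_e)_{e\in E}$ is conserved at every vertex. We consider only instances in which a rebalanced routing exists.

**Definition 2.** For $f:\mathbb R_+^{k+1}\to\mathbb R_+$, the problem AMoD($f$) asks for a rebalanced routing that minimizes
$$\sum_{e\in E}\phi_e\kappa_e\,f(u_e/\kappa_e,\;r_e/\kappa_e).\tag{1}$$

We refer to a flow divided by the capacity of its link as a *load*.

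The *convex envelope* $\check f(z)$ is the infimum of $\sum_jp_jf(z^j)$ over all finite convex combinations $z=\sum_jp_jz^j$ of nonnegative vectors. It is convex and at most $f$. If $f$ is nondecreasing then so is $\check f$, as one sees by scaling down a coordinate of all the $z^j$.

**Definition 3.** A function $f$ is *admissible* if:

- **(A1)** it is continuous and nondecreasing in each coordinate, $f(0)=0$, and $f(u,r)\ge c|u|$ for some $c>0$;
- **(A2)** $r\mapsto f(u,r)$ is convex for each $u$, and $f(0,r)/r\to\infty$ as $r\to\infty$;
- **(A3)** $f$ and $\check f$ can be evaluated within error $\delta$ in time polynomial in $\log(1/\delta)$ and the length of the argument.

### C. Discussion

The main example has $k=1$ and BPR travel times:
$$f_\rho(u,r)=(u+\rho r)\bigl(1+\alpha(u+r)^\beta\bigr),\qquad 0<\rho\le1.\tag{2}$$
Here $\alpha>0$ and $\rho$ are rational, and $\beta$ is a positive integer. The standard values are $\alpha=0.15$ and $\beta=4$. The problem of [1] is AMoD($f_1$).

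Definition 3 also allows a fixed exogenous load, different values of time, and vehicles that occupy different amounts of road. Condition (A2) says that rebalancing a given routing is a convex problem, and that empty vehicles congest each other. Nothing is assumed about convexity in $u$.

Condition (A3) serves only to bound running times. It holds whenever $f$ is a polynomial with rational coefficients. In that case the theorems of Carathéodory and Tarski describe the relation $\check f(z)\le y$ by a fixed quantifier-free formula, and bisection applies.

We say that a problem has *threshold* $\gamma^*\in[1,\infty]$ if every fixed factor above $\gamma^*$ is achievable in polynomial time, and approximation within any fixed factor in $[1,\gamma^*)$ is NP-hard.

## IV. Convex Optimization for AMoD

Throughout Sections IV and V, $f$ is admissible.

### A. The Two Constants

Let $\Gamma$ be the least $\gamma$ such that $f\le\gamma\check f$, with $\Gamma=\infty$ if there is none.

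Consider a street with customer loads $a$ forward and $b$ backward. Suppose that its net forward vehicle load must be $s\in\mathbb R$. The net empty load is then $n=s-|a|+|b|$, and it is cheapest to send empty vehicles in one direction only. Accordingly, define
$$F(a,b,s)=f(a,n_+)+f(b,n_-),\qquad \check F(a,b,s)=\check f(a,n_+)+\check f(b,n_-).$$
Both functions are invariant under $(a,b,s)\mapsto(b,a,-s)$. By (A1) and (A2), $F$ is convex in $s$ and tends to infinity with $|s|$. Set
$$\Gamma_\leftrightarrow=\inf\bigl\{\gamma:\ \exists\,\theta\in\mathbb R\ \ \forall\,a,b,s:\ \ F(a,b,\theta s)\le\gamma\,\check F(a,b,s)\bigr\}.\tag{3}$$
The choice $\theta=1$ shows that $\Gamma_\leftrightarrow\le\Gamma$.

### B. The Algorithm

> **Algorithm 1** ConvexifyAndRebalance
>
> 1. Find a rebalanced routing $(u,r)$ that minimizes (1) with $\check f$ in place of $f$.
> 2. Keeping the routing fixed, find a rebalancing vector $r^*$ that minimizes (1).
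> 3. Return $(u,r^*)$.

Both steps are convex programs. Removing cycles never increases the cost, so all flows may be bounded by the total demand. The ellipsoid method minimizes a convex function with an evaluation oracle over a rational polytope, within additive error $\delta$, in time polynomial in the input length and $\log(1/\delta)$ [15].

By (A1), both optima are at least $c\min_e\phi_e$ times the total demand. Hence both programs can be solved within a factor $1+\varepsilon$ in polynomial time.

**Lemma 1 (Guarantee).** *Algorithm 1 has approximation ratio at most $(1+\varepsilon)^2\Gamma$. On two-way networks its ratio is at most $(1+\varepsilon)^2\Gamma_\leftrightarrow$.*

*Proof.* Since $\check f\le f$, the convexified cost of $(u,r)$ is at most $(1+\varepsilon)\mathrm{OPT}$. The vector $r$ is feasible in step 2, which gives the first claim.

For the second, take $\theta$ and $\gamma$ as in (3). On a given street, write $(a,r)$ and $(b,r')$ for the forward and backward loads after step 1, and let $s=|a|+r-|b|-r'$. The signed flows $\kappa s$ form a circulation, and therefore so do the flows $\theta\kappa s$.

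It follows that the empty loads $(\theta s-|a|+|b|)_\pm$ rebalance the same routing. With them, the street costs $\phi\kappa$ times
$$F(a,b,\theta s)\le\gamma\check F(a,b,s)\le\gamma\bigl(\check f(a,r)+\check f(b,r')\bigr).$$
The last inequality uses $(r-r')_+\le r$ and $(r-r')_-\le r'$. Summing over the streets bounds the optimum of step 2 by $\gamma(1+\varepsilon)\mathrm{OPT}$. ∎

## V. Label Cover as AMoD

We now show that Lemma 1 cannot be improved. From a 3SAT formula we build a ring-shaped network. If the formula is satisfiable, traffic can be sorted so that the streets carry any prescribed mixture of loads, which realizes the convex envelope. If it is not, almost every street must carry nearly the average customer load of that mixture.

We start from the following form of the PCP and parallel repetition theorems [12, 16].

**Fact 1 (Label cover).** *For every $\eta>0$ there are finite alphabets $\Sigma,\Lambda$, integers $d$ and $D\ge1/\eta$, and a polynomial-time map from 3SAT formulas to instances of the following kind. An instance is a bipartite graph $(U,W)$, with degree $d$ on $U$ and degree $D$ on $W$, and with a map $\pi_{vw}:\Sigma\to\Lambda$ on each edge. Labels $\sigma_v\in\Sigma$ and $\xi_w\in\Lambda$ satisfy the edge $vw$ if $\pi_{vw}(\sigma_v)=\xi_w$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than an $\eta$ fraction of the edges.*

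### A. The construction

Fix an integer $Q\ge1$ and a rational $\varepsilon\in(0,1)$. Apply Fact 1 with $\eta=\varepsilon^2/(4Q^2)$, and put
$$\delta=\eta/|\Sigma|^2,\qquad T_0=\lceil d/\delta^2\rceil,\qquad T=T_0Q^{|\Lambda|},\qquad g=\lceil T/\varepsilon\rceil.$$
Note that $\delta\le\varepsilon$ and $T\ge1/\varepsilon$. Let $L\ge1+1/\varepsilon$ be an even integer, let $M$ be a large integer chosen in Lemma 2, and let $N=dM$. None of these numbers depends on the formula.

*Main streets.* The network has $L$ *blocks* arranged in a cycle, each consisting of $T$ consecutive *layers*. Each layer $t$ is given a map $h_t:\Lambda\to\mathbb Z_Q$, so that every such map occurs $T_0$ times in each block. Layer $t$ consists of the *main streets*
$$(t,w,m,\nu),\qquad w\in W,\ m\in[M],\ \nu\in\mathbb Z_Q.$$
All main streets are vertex-disjoint. The number of them in one block is
$$\mu=T|W|MQ=T|U|NQ/D.$$

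*Tracks.* A *track* is a pair $i=(v,y)\in U\times[N]$. It has its own *terminal* vertices $o_i^\ell$, for $\ell\in\mathbb Z_L$.

*Routes.* For each layer $t$, each $v\in U$, and each $(\sigma,j)\in\Sigma\times\mathbb Z_Q$, choose a bijection
$$\psi_{t,v,\sigma,j}:[N]\to\{w:w\sim v\}\times[M].$$
In block $\ell$, the track $i=(v,y)$ has one *route* from $o_i^\ell$ to $o_i^{\ell+1}$ for each pair $(\sigma,j)$. In layer $t$, this route passes forward through the street
$$\bigl(t,\,w,\,m,\,j+h_t(\pi_{vw}(\sigma))\bigr),\qquad\text{where }(w,m)=\psi_{t,v,\sigma,j}(y).$$
Its $T+1$ gaps are filled by new streets, called *connectors*, which belong to this route only. Their forward direction is that of the route.

We need two properties of the bijections.

The *incidence multigraph* joins a track to a main street once for each route of the track through that street. A track is *clean* if the ball of radius $2g+1$ around it induces a tree. Two parallel edges count as a cycle.

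For the second property, fix a block, a map $h$, a vertex $w$, and $\nu\in\mathbb Z_Q$. Let $t$ range over the layers of the block with $h_t=h$, and let $m$ range over $[M]$. For $v\sim w$ and $\sigma\in\Sigma$, define
$$y_{v\sigma}(t,m)=\psi^{-1}_{t,v,\sigma,\,\nu-h(\pi_{vw}(\sigma))}(w,m).$$
This is the unique $y$ such that a route of $(v,y)$ with label $\sigma$ uses $(t,w,m,\nu)$. A *test* consists of the fixed data together with two distinct pairs $(v,\sigma)$ and $(v',\sigma')$, where $v,v'\sim w$. The test *passes* if, for all $S,S'\subseteq[N]$,
$$\Pr_{t,m}\bigl[y_{v\sigma}\in S,\ y_{v'\sigma'}\in S'\bigr]\le\frac{|S||S'|}{N^2}+\delta.\tag{4}$$

### B. Analysis

**Lemma 2 (Choice of bijections).** *For a large enough constant $M$, one can find in deterministic polynomial time bijections such that at most a $\delta$ fraction of the tracks are not clean, and at most a $\delta$ fraction of the tests of each block fail.*

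*Proof.* First choose the bijections independently and uniformly.

Explore the ball around a track, revealing one value of a bijection or its inverse at a time. Tracks have degree $LTQ|\Sigma|$ and streets have degree $D|\Sigma|$. Hence the numbers of steps and of vertices seen are bounded by a constant $C$ that does not depend on $M$. Each step closes a cycle with probability at most $C/(N-C)$. The track is therefore clean with probability tending to $1$ as $M\to\infty$.

Now fix a test and sets $S,S'$, of densities $s,s'$. For each $t$, the sequences $y_{v\sigma}(t,\cdot)$ and $y_{v'\sigma'}(t,\cdot)$ are independent samples without replacement from $[N]$. By [17, Theorem 4], the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement.

Let $Z_t$ count the $m$ for which the event in (4) occurs, and let $K$ count those with $y_{v'\sigma'}\in S'$. Applying the comparison twice gives
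$$\mathbb E\,e^{zZ_t}\le\mathbb E\,(1-s+se^z)^K\le(1-ss'+ss'e^z)^M.$$
The $T_0$ layers are independent, so the Chernoff–Hoeffding bound shows that (4) fails with probability at most $e^{-2\delta^2T_0M}\le e^{-2N}$. By a union bound over $S$ and $S'$, the test fails with probability at most $(4/e^2)^N$.

Add the fraction of unclean tracks to the $L$ fractions of failed tests. For large $M$ this sum has expectation at most $\delta$. The label-cover graph has bounded degrees, so each event involved depends on a bounded number of bijections, each drawn from a set of bounded size. Conditional expectations can thus be computed in polynomial time. Fix the bijections one at a time, never increasing the expectation. ∎

We use these bijections from now on. Customers are free to leave their routes, but the next lemma shows that each street they skip costs a long detour.

**Lemma 3 (Paths follow routes).** *Let $i$ be clean, and let $P$ be a simple path from $o_i^\ell$ to $o_i^{\ell+1}$ with $|P|$ edges. Then $i$ has a route in block $\ell$ such that $P$ traverses forward all but at most $\varepsilon|P|$ of its main streets.*

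*Proof.* If $|P|\ge T/\varepsilon$, any route will do. Assume that $|P|<T/\varepsilon$, and regard streets as undirected edges.

Let $H_{i'}$ be the union of all routes of a track $i'$. Let $J$ be the union of the graphs $H_{i'}$ over the tracks within incidence distance $2g$ of $i$. Successive connectors of $P$ belong to the same track, or to tracks that share a street. Hence $P\subseteq J$.

Since $i$ is clean, the routes within each of these graphs $H_{i'}$ are internally disjoint. A cycle in $H_{i'}$ thus contains a whole route, and has more than $2T$ edges. Moreover, $J$ is built from $H_i$ by gluing on one graph $H_{i'}$ at a time, each along a single main street.

Gluing two graphs along an edge creates no shorter cycle. Indeed, a cycle using both sides splits into two paths between the ends of that edge, and each path closes to a cycle on its own side. So every cycle of $J$ has more than $2T$ edges.

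For a main street $e$ of $H_i$, let $J_e$ be the union of those $H_{i'}$ whose tracks descend from $e$ in the tree around $i$. The graphs $J_e$ are pairwise vertex-disjoint, and $J_e$ meets $H_i$ only in $e$ and its endpoints. Consequently, every excursion of $P$ outside $H_i$ joins the two ends of one main street of $H_i$. By the bound on cycles, it has at least $2T$ edges.

Replace each excursion by that street. This makes at most $|P|/(2T)\le\varepsilon|P|$ replacements, and gives a simple path in $H_i$ of length less than $T/\varepsilon$. A path around the other side of the ring has length $(L-1)(2T+1)>T/\varepsilon$. The new path is therefore a route of block $\ell$. ∎

**Lemma 4 (Sorted or mixed).** *The following holds in each block $\ell$.*

*(i) Suppose the formula is satisfiable. Then one can select $Q$ routes of each track, numbered by $\mathbb Z_Q$, and split the main streets into $Q$ equal groups, so that each street of group $j$ lies on exactly $D$ selected routes, all numbered $j$.*

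*(ii) Suppose it is unsatisfiable. Let $x$ be a sum of flows in the two-way network, one for each track $i$, sending $Q/D$ units from $o_i^\ell$ to $o_i^{\ell+1}$. Then, with $e$ ranging over the forward links of the main streets of the block,*
$$\sum_e(1-x_e)_+\le\varepsilon\,(2\mu+\|x\|_1).$$

*Proof.* (i) Take a labeling that satisfies all edges. For the track $(v,y)$, select the routes $(\sigma_v,j)$, $j\in\mathbb Z_Q$. The street $(t,w,m,\nu)$ lies on exactly one selected route for each $v\sim w$. All these routes have the number $\nu-h_t(\xi_w)$.

(ii) Decompose the flows into simple paths, discarding cycles. Move each path to the route given by Lemma 3, or to an arbitrary route of its track if the track is not clean. Call the result $x^*$. Unclean tracks put a total flow of at most $\delta\mu$ on the main streets, so
$$\sum_e(x^*_e-x_e)_+\le\varepsilon\mu+\varepsilon\|x\|_1.$$
The mean of $x_e^*$ over the block is exactly $1$. By the Cauchy–Schwarz inequality, it remains to show that its variance is at most $\varepsilon^2$.

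Let $p_i(\sigma,j)$ be the fraction of the flow of track $i$ that $x^*$ puts on the route $(\sigma,j)$. For fixed $h,w,\nu$, let
$$X_{v\sigma}(y)=p_{(v,y)}\bigl(\sigma,\ \nu-h(\pi_{vw}(\sigma))\bigr)\in[0,1],$$
and let $\bar X_{v\sigma}$ be its mean over $y\in[N]$. On $e=(t,w,m,\nu)$ with $h_t=h$ we have
$$x^*_e=\frac QD\sum_{v\sim w}\sum_\sigma X_{v\sigma}\bigl(y_{v\sigma}(t,m)\bigr).$$

Expand the square of this sum. The diagonal terms total at most $(Q/D)x_e^*$, whose mean is $Q/D\le Q^2\eta$. Each off-diagonal product corresponds to a test. If the test passes, integrating (4) over level sets bounds the mean of the product over $(t,m)$ by $\bar X_{v\sigma}\bar X_{v'\sigma'}+\delta$. If it fails, the product is still at most $1$. There are at most $(D|\Sigma|)^2$ such products, and $\delta|\Sigma|^2=\eta$. Therefore
$$\mathbb E_e(x^*_e)^2\le Q^2\,\mathbb E_{h,w,\nu}\Bigl(\frac1D\sum_{v,\sigma}\bar X_{v\sigma}\Bigr)^2+3Q^2\eta.\tag{5}$$

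Let $q_w$ be the law of $(\pi_{vw}(\sigma),j)$, where $v\sim w$ and $y\in[N]$ are uniform and $(\sigma,j)$ is drawn from $p_{(v,y)}$. Write $q_w(\xi)$ for its first marginal. The expression in parentheses in (5) equals
$$\sum_{\xi\in\Lambda}q_w\bigl(\xi,\ \nu-h(\xi)\bigr).$$
For uniform $h$ these terms are independent. The term of $\xi$ lies in $[0,q_w(\xi)]$ and has mean $q_w(\xi)/Q$. So the second moment of the sum is at most
$$Q^{-2}+\sum_\xi q_w(\xi)^2\le Q^{-2}+\max_\xi q_w(\xi).$$

Finally, $\mathbb E_w\max_\xi q_w(\xi)\le\eta$. To see this, give $w$ a maximizing label, and give $v$ the label $\sigma$ drawn from $p_{(v,y)}$ for uniform $y$. The left side is then the expected fraction of satisfied edges. Substituting into (5) gives $\mathbb E_e(x^*_e)^2\le1+4Q^2\eta=1+\varepsilon^2$. ∎

We next place traffic on the ring. A *pattern* $\mathcal P$ is a finite list of rational street loads $(a^j,r^j,b^j,r'^j)$. Denote their mean by $(a_{\mathcal P},r_{\mathcal P},b_{\mathcal P},r'_{\mathcal P})$. We require that
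$$s_{\mathcal P}=|a_{\mathcal P}|+r_{\mathcal P}-|b_{\mathcal P}|-r'_{\mathcal P}>0.$$
Let $Y_{\mathcal P}$ be the mean of $f(a^j,r^j)+f(b^j,r'^j)$. The pattern is *forward* if all $b^j$ and $r'^j$ vanish.

**Lemma 5 (Gap instances).** *Fix patterns $\mathcal P_1,\mathcal P_2$ and positive rationals $\omega_1,\omega_2,\zeta$. Writing the subscript $\chi$ for $\mathcal P_\chi$, put*
$$Y=\sum_{\chi=1}^2\omega_\chi Y_\chi,\qquad Z(\theta)=\sum_{\chi=1}^2\omega_\chi F(a_\chi,b_\chi,\theta s_\chi),\qquad Z^*=\inf_{\theta\in\mathbb R}Z(\theta).$$

*(i) On two-way networks it is NP-hard to distinguish, after a normalization of costs, between $\mathrm{OPT}\le(1+2\zeta)Y$ and $\mathrm{OPT}\ge Z^*-\zeta$.*

*(ii) If both patterns are forward and $r_2=0$, the same holds on general networks with $Z^*=\inf_{\theta\ge1}Z(\theta)$.*

*Proof.* Repeat the lists so that they have a common length $Q$, and build the ring for a small $\varepsilon$. Give the blocks types $1$ and $2$ alternately. In a block $\ell$ of type $\chi$:

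- Main streets have $\kappa=1/s_\chi$ and $\phi=\omega_\chi s_\chi$.
- Connectors have $\kappa=1/(Ds_\chi)$ and $\phi=\zeta\omega_\chi s_\chi$.
- Each track $i$ has requests from $o_i^\ell$ to $o_i^{\ell+1}$ with rate vector $Qa_\chi/(Ds_\chi)$, and requests in the opposite direction with rate vector $Qb_\chi/(Ds_\chi)$. Requests of rate zero are omitted.

For (ii), delete all backward links. We normalize costs by dividing them by $L\mu/2$.

*Satisfiable formulas.* On each selected route numbered $j$, send $1/(Ds_\chi)$ times the $j$-th entry of $\mathcal P_\chi$. This serves all requests. Each track carries a net vehicle flow of $Q/D$ through every block, so the routing is rebalanced.

By Lemma 4(i), the load of a main street of group $j$ is the $j$-th entry. The same is true for each connector of a selected route numbered $j$, and all other connectors are unused. The main streets of a block thus cost $\omega_\chi Y_\chi\mu$. Its connectors cost $\zeta(T+1)/T\le2\zeta$ times as much.

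*Unsatisfiable formulas.* Consider a solution of normalized cost at most $Z^*$; if there is none, we are done. Below, $O(\cdot)$ and $o(1)$ refer to $\varepsilon\to0$. They depend only on $f$, the patterns, the weights $\omega_\chi$, and $\zeta$. Let $(a_e,r_e,b_e,r'_e)$ be the loads of a main street $e$, and let $n_e=r_e-r'_e$.

*Step 1: customers are mixed.* The free-flow times do not depend on $\varepsilon$. By (A1), the customer flow summed over all links is therefore $O(L\mu)$.

Apply Lemma 4(ii) to each block, class and direction with positive demand. To do so, rescale the flows of those requests to rate $Q/D$, and reverse them if the direction is backward. Summing over the blocks gives, for a uniformly random main street $e$ of type $\chi$,
$$\mathbb E\,|(a_\chi-a_e)_+|+\mathbb E\,|(b_\chi-b_e)_+|=O(\varepsilon).$$
Call $e$ *typical* if $a_e\ge a_\chi-\sqrt\varepsilon$ and $b_e\ge b_\chi-\sqrt\varepsilon$ in every coordinate. By Markov's inequality, $e$ is typical with probability $1-O(\sqrt\varepsilon)$.

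*Step 2: the mean empty loads have one degree of freedom.* The set of vertices between two consecutive layers is joined to the rest of the network only by the main streets of those layers. Inside a block this set contains no terminal. Hence all layers of block $\ell$ carry the same net empty flow $R_\ell$.

The net demand across a block $\ell$ of type $\chi$ is $\Delta_\ell=(\mu/T)(|a_\chi|-|b_\chi|)/s_\chi$. Conservation of vehicles on the vertex set between two blocks gives $R_\ell+\Delta_\ell=R_{\ell+1}+\Delta_{\ell+1}$. Write this common value as $\theta\mu/T$. A layer has $\mu/T$ streets, so for both types, with the same $\theta$,
$$\mathbb E\,n_e=\theta s_\chi-|a_\chi|+|b_\chi|.\tag{6}$$
In case (ii) we have $n_e\ge0$ and $s_2=|a_2|$. Then (6) with $\chi=2$ forces $\theta\ge1$.

*Step 3: atypical streets carry few empty vehicles.* The cost of $e$ is at least $\omega_\chi f(0,|n_e|)$, so $\mathbb Ef(0,|n_e|)=O(1)$. By (A2), for each $K$ there is a constant $C_K$ such that $|n|\le C_K+f(0,|n|)/K$ for all $n$. Thus $\mathbb E|n_e|=O(1)$, and
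$$\mathbb E\bigl[\,|n_e|\,\mathbf 1\{e\text{ is atypical}\}\bigr]\le C_K\,O(\sqrt\varepsilon)+O(1/K).$$
Since $K$ is arbitrary, $\mathbb E[n_e\mid e\text{ is typical}]=\mathbb En_e+o(1)$.

*Step 4: the cost.* A typical street costs at least $\omega_\chi\Phi(n_e)$, where
$$\Phi(n)=f\bigl((a_\chi-\sqrt\varepsilon)_+,\,n_+\bigr)+f\bigl((b_\chi-\sqrt\varepsilon)_+,\,n_-\bigr).$$
This function is convex. Apply Jensen's inequality over the typical streets, and use (6), Step 3, and the uniform continuity of $f$ on bounded sets. The mean cost of a main street of type $\chi$ is then at least $\omega_\chi F(a_\chi,b_\chi,\theta s_\chi)-o(1)$.

The normalized cost is therefore at least $Z(\theta)-o(1)$. This is at least $Z^*-\zeta$ once $\varepsilon$ is a small enough constant. ∎

Two patterns suffice for the main theorem, because (3) optimizes over a single real parameter.

**Theorem 1 (Approximation thresholds of AMoD).** *For every admissible $f$, the problem AMoD($f$) has threshold $\Gamma$ on general networks and threshold $\Gamma_\leftrightarrow$ on two-way networks. Algorithm 1 attains both.*

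*Proof.* Lemma 1 gives the upper bounds. For the lower bounds, we first note that for every $(a,b,s)$ with $s\ge0$ there are patterns with
$$(a_{\mathcal P},b_{\mathcal P},s_{\mathcal P},Y_{\mathcal P})\to\bigl(a,b,s,\check F(a,b,s)\bigr).\tag{7}$$
Take nearly optimal convex combinations for $\check f(a,n_+)$ and $\check f(b,n_-)$, and form their product. Round its weights and points to rationals, and raise all $r^j$ slightly to ensure $s_{\mathcal P}>0$. Continuity of $f$ gives (7). If $b=0$ and $s\ge|a|$, the patterns can be taken forward.

*General networks.* Let $1\le\gamma<\Gamma$, so that $f(u,r)>\gamma\check f(u,r)$ at some point. By (7), there is a forward pattern $\mathcal P_1$ with $f(a_1,r_1)>\gamma Y_1$. Let $\mathcal P_2$ have a single entry, with one unit of forward customers and nothing else. Set $\omega_1=1$.

For $\theta\ge1$, monotonicity gives
$$Z(\theta)\ge f(a_1,\theta s_1-|a_1|)\ge f(a_1,r_1).$$
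For small $\omega_2$ and $\zeta$ we obtain $Z^*-\zeta>\gamma(1+2\zeta)Y$, and Lemma 5(ii) applies.

*Two-way networks.* Let $1\le\gamma<\Gamma_\leftrightarrow$. For each pattern, define
$$G_{\mathcal P}(\theta)=F(a_{\mathcal P},b_{\mathcal P},\theta s_{\mathcal P})-\gamma Y_{\mathcal P}.$$
This function is convex and tends to infinity with $|\theta|$. Hence $\{G_{\mathcal P}\le0\}$ is a compact interval, possibly empty.

If some $\theta$ belonged to all these intervals, then (7) and the symmetry of $F$ and $\check F$ would give $\Gamma_\leftrightarrow\le\gamma$. So the intervals have no common point. By Helly's theorem on the line, there are two patterns, possibly equal, such that $\max(G_1,G_2)>0$ everywhere.

At a minimizer of $\max(G_1,G_2)$, zero is a convex combination of subgradients of the functions that attain the maximum. The same combination $\omega_1G_1+\omega_2G_2$ is minimized at that point, where it is positive. Both functions are bounded below, so the minimum stays positive when we increase $\omega_1$ and $\omega_2$ slightly to positive rationals.

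This says that $Z^*>\gamma Y$. Lemma 5(i), with small $\zeta$, completes the proof. ∎

Without rebalancing, two-way streets bring no improvement.

**Corollary 1 (Multiclass traffic assignment).** *Let $f:\mathbb R_+^k\to\mathbb R_+$ satisfy (A1) and (A3), with the variable $r$ omitted. Then TAP($f$) has threshold $\Gamma$, both on general and on two-way networks.*

*Proof.* Minimizing the convexified cost gives the upper bound. For $1\le\gamma<\Gamma$, take a forward pattern without empty vehicles such that $f(a_{\mathcal P})>\gamma Y_{\mathcal P}$. Use it in all blocks of the two-way instance of Lemma 5, with $\omega_1=\omega_2=1/2$.

For satisfiable formulas the normalized cost is at most $(1+2\zeta)Y_{\mathcal P}$. Step 1 does not use rebalancing. For unsatisfiable formulas it gives, by monotonicity and continuity, a normalized cost of at least $f(a_{\mathcal P})-o(1)$. ∎

## VI. Results for the BPR Function

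In this section $k=1$ and $p=\beta+1$. Define
$$\Gamma_0=\max_{0\le b\le1}\frac{1+b}{1+b^p}.$$
For $\beta=4$ we have $\Gamma_0\approx1.4847$.

### A. Discounted Empty Travel

**Corollary 2 (Explicit constants).** *Let $0<\rho<1$ and $\tau=\rho^{1/p}$. For the cost (2),*
$$\check f_\rho(u,r)=u+\rho r+\alpha(u+\tau r)^p,\qquad \Gamma=\frac{\beta^\beta}{p^p}\cdot\frac{(1-\rho)^p}{\tau^\beta(1-\tau)(1-\tau^\beta)^\beta}.$$
*Moreover, $1<\Gamma_\leftrightarrow<\Gamma$. As $\rho\to0$ we have $\Gamma\to\infty$ and $\Gamma_\leftrightarrow\to\Gamma_0$. If $\beta=4$, then $\Gamma_\leftrightarrow<1.54$ for every $\rho$.*

*Proof.* Hölder's inequality gives $(u+\tau r)^p\le(u+\rho r)(u+r)^\beta$, with equality on both axes. With $z=u+\tau r$, the point $(u,r)$ is a convex combination of $(z,0)$ and $(0,z/\tau)$. This proves the formula for $\check f_\rho$.

The terms of degree $p$ dominate at large loads, so $\Gamma$ is their largest ratio. At $(u,r)=(1-t,t/\tau)$ that ratio is $(1-At)(1+Bt)^\beta$, where $A=1-\tau^\beta$ and $B=1/\tau-1$. It is strictly log-concave in $t$ and equals $1$ at $t=0$ and $t=1$. Its maximum is thus interior and exceeds $1$. Differentiation gives the value $\beta^\beta(A+B)^p/(p^pA^\beta B)$, which is the stated formula.

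Next, we claim that
$$\max_{0\le b\le1}\frac{1+b+\rho(1-b)}{1+(b+\tau(1-b))^p}\ \le\ \Gamma_\leftrightarrow\ \le\ \max_{0\le b\le1}\frac{1+b+\rho(1-b)}{1+b^p}.\tag{8}$$
For the lower bound, take $s=0$ in (3), with customer loads equal to large multiples of $(1,b)$. This bound exceeds $1$ by the strict convexity of $z^p$.

For the upper bound, take $\theta=0$ and use $\check F(a,b,s)\ge a+b+\alpha(a^p+b^p)$. The terms of degree $p$ give the displayed ratio. The linear terms have ratio at most $1+\rho$, which is its value at $b=0$. Both sides of (8) tend to $\Gamma_0$ as $\rho\to0$.

To prove $\Gamma_\leftrightarrow<\Gamma$, compare $F(a,b,\theta s)$ with $\check F(a,b,s)$ separately in degrees $1$ and $p$, for $(a,b,s)$ on the unit sphere. At $\theta=1$ the first ratio is $1$. The second equals $\Gamma$ only where one direction is unused and the other carries both customers and empty vehicles. Near those points it strictly decreases when $\theta$ decreases. By compactness, both maxima are below $\Gamma$ for $\theta$ slightly below $1$.

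Finally, normalizing $u+r=1$ shows that $\Gamma$ is the maximum of $\mathbb E\,\xi^p/(\mathbb E\,\xi)^p$ over random variables $\xi\in\{\tau,1\}$. A mean-preserving spread increases this ratio, so $\Gamma$ is nonincreasing in $\rho$. The right side of (8) is nondecreasing in $\rho$. For $\beta=4$ and $\rho=1/8$, these two upper bounds are approximately $1.510$ and $1.532$. ∎

For $\beta=4$ the thresholds on general networks are as follows. The last row is the guarantee that follows from $f_\rho\le f_1\le f_\rho/\rho$ if one optimizes the objective of [1] instead.

| $\rho$ | 1/2 | 1/4 | 1/10 | 1/100 |
|---|---|---|---|---|
| $\Gamma$ | 1.049 | 1.207 | 1.649 | 5.70 |
| $1/\rho$ | 2 | 4 | 10 | 100 |

Step 1 of Algorithm 1 is here a smooth problem suited to Frank-Wolfe. Its linear subproblem consists of shortest paths for the customers and one uncapacitated minimum-cost flow for the empty vehicles.

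The mixed-autonomy cost $(u_1+u_2)(1+\alpha(u_1+\rho u_2)^\beta)$, in which $\rho$ is a ratio of headways [6, 7], equals $f_\rho(\rho u_2,u_1)/\rho$. By Corollary 1, the same $\Gamma$ is the threshold of optimal routing in that model.

### B. Passenger Travel Time

On a road network without exogenous traffic, the objective of [3] is passenger travel time plus a small linear charge for rebalancing:
$$f^\lambda(u,r)=u\bigl(1+\alpha(u+r)^\beta\bigr)+\lambda r,\qquad\lambda\ge0\text{ rational}.$$
This function violates the growth condition in (A2), so it needs a separate argument.

**Theorem 2 (Passenger travel time).**

*(i) For every $\varepsilon>0$, it is NP-hard to approximate AMoD($f^\lambda$) on general networks within $2^{I^{1-\varepsilon}}$, where $I$ is the input length.*

*(ii) If $\lambda\le\Gamma_0-1$, then AMoD($f^\lambda$) has threshold $\Gamma_0$ on two-way networks. It is attained by solving the ordinary TAP and rebalancing afterwards.*

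*Proof.* *Upper bound.* Solve the convex TAP with cost $u+\alpha u^p$. Its optimum is at most OPT. On a street with loads $a\ge b$, add an empty load $a-b$ in the lighter direction. This rebalances the routing, and the street then costs $\phi\kappa$ times
$$a+b+\lambda(a-b)+\alpha(a+b)a^\beta\le\Gamma_0\bigl(a+b+\alpha(a^p+b^p)\bigr).$$

*Construction.* We specify a weight $w_e$ for each street, and set $\kappa_e=\kappa$ and $\phi_e=w_e\kappa^\beta/\alpha$. A link with flows $(u,r)$ then costs $w_eu(u+r)^\beta$, plus nonnegative linear terms proportional to $\kappa^\beta$. Choose $\kappa$, of encoding length $O(\log X)$, so that the linear terms total at most $1$ in the solution constructed below. Here $X$ is a large integer.

Take a 3SAT formula with $m$ clauses, a rational $b\in[0,1)$, and $X\ge m^2$. We may assume that $m$ is large.

Form a chain from a vertex $z$ to a vertex $z'$, with one section for each variable. A section consists of two parallel branches, one for each literal of the variable. A branch contains one *literal street*, of weight $1$, for each occurrence of its literal. These alternate with *narrow streets*, of weight $X^{4+p}$, and the branch begins and ends with a narrow street.

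For each clause $C$, add vertices $o_C$ and $d_C$. Join $o_C$ to the start of each of the three literal streets of $C$, and join the end of each of them to $d_C$. These six *guarded streets* have weight $X^{-2\beta}$. Add a request of rate $1$ in each direction between $o_C$ and $d_C$. Add a request of rate $X^2$ in each direction between the ends of every guarded street.

Finally, join $z$ and $z'$ by a *highway* of weight $X^{3-6p}$. Request the rate $X^6$ from $z'$ to $z$, and the rate $bX^6$ from $z$ to $z'$. Rebalancing amounts to sending $(1-b)X^6$ empty vehicles from $z$ to $z'$.

*Satisfiable formulas.* Send the empty vehicles along the branches of the false literals. Route the requests of each clause through a true literal, and route all other requests directly. No empty vehicle shares a link with a customer. The cost is $(1+b^p)X^3+O(mX^2)$.

*Unsatisfiable formulas.* Consider a solution of cost at most $X^{7/2}$. Each narrow link then carries at most $1/X$ customers, and each literal link carries at most $X^{7/4}$.

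An endpoint of a literal street meets just one narrow, one literal, and one guarded street. Hence every guarded link carries at least $X^2/2$ customers. Also, the request from $o_C$ to $d_C$ must leave the set formed by $o_C$ and its three neighbors. So some forward literal link of each clause carries at least $(1-3/X)/3\ge1/4$ customers. Call these literal links, and all guarded links, *occupied*.

Suppose that at least $X^5$ empty vehicles travel from $z$ to $z'$ without using the highway. By flow decomposition, some simple path other than the highway carries at least $X^5/|E|\ge X^4$ of them. An occupied link on this path would cost at least $X^4/4>X^{7/2}$. The path thus avoids all occupied links, and so follows one branch for each variable. Setting the literals of these branches to false satisfies every clause, a contradiction.

Hence at least $(1-b)X^6-X^5$ empty vehicles use the highway. All other streets at $z$ are narrow, so all but $O(1/X)$ of the customers between $z$ and $z'$ use it too. Every solution therefore costs at least $(1+b-o(1))X^3$. Choosing $b$ near the maximizer in the definition of $\Gamma_0$ proves (ii).

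For (i), take $b=0$ and delete the highway link from $z$ to $z'$. All empty vehicles must now avoid the highway. The optimum is $O(X^3)$ for satisfiable formulas, and exceeds $X^{7/2}$ otherwise. With $X=2^{m^j}$ the input has length $O(m^{j+1})$, and a large constant $j$ gives the claim. ∎

## VII. Discussion and Future Work

Reducing AMoD to convex traffic assignment remains the right approach well beyond the convex objective of [1]. For every admissible cost, minimizing the convex envelope and then recomputing the rebalancing flow has the best worst-case ratio of any polynomial-time method, unless P = NP. The direction of streets matters a great deal. For passenger travel time, it separates a factor of about $1.4847$ from the absence of any polynomial factor.

These are worst-case statements. Our hard networks need not be planar, and the BPR constants are approached at loads well above capacity. On a particular instance, the value of step 1 of Algorithm 1 gives a lower bound on the optimum and may certify a much better ratio.

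Several questions remain. The first is whether planar road networks admit better ratios. The second is what happens when $f$ is not convex in the empty load, in which case step 2 is itself a nonconvex problem. Finally, (3) determines $\Gamma_\leftrightarrow$ for the cost $f_\rho$, but we do not have a closed form for it.
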